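# When Is Cross-Cluster Repair Worth Its Leakage? Thresholds for Clustered Storage with Tapped Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a storage system with $L$ clusters of $m\ge2$ nodes, in which an eavesdropper records the repair traffic entering and leaving $\ell$ unknown clusters. Repairing only inside clusters defeats her. We ask how many clusters are needed before any code does better. We assume that any $n-1$ of the $n=mL$ nodes must recover the file, that helpers send separate deterministic messages, and that bandwidth inside a cluster is not a constraint. Under exact repair we determine the secrecy capacity, over linear and nonlinear codes, for every storage size and cross-cluster bandwidth. With one tapped cluster, cross-cluster exact repair helps if and only if $L>4m-2$. Under functional repair the transition occurs at $L=(2+\sqrt3+O(m^{-1/2}))m\ell$. When cross-cluster bandwidth is also unconstrained, we determine the optimal storage overhead of functional repair within a factor $1+O(m^{-1/2})$.

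## I. Introduction

A distributed storage system (DSS) keeps a file on $n$ nodes of size $\alpha$ so that any $k$ nodes can recover it [1]. A failed node is rebuilt from messages sent by surviving nodes, called helpers. Repair is *exact* if the lost content is reproduced, and *functional* if it may be replaced by different content.

Repair messages can leak the file. Pawar, El Rouayheb and Ramchandran [2] gave a cut-set bound on the secrecy capacity against an intruder who controls some nodes. For that intruder, exact repair is known to fall short of the bound for some parameters [3], [4].

Choi, Sohn, Yoon and Moon [5] introduced an intruder suited to data centers. Their *node-restricted eavesdropper* controls no node, but taps the switches of $\ell$ clusters. They proved a cut-set bound and attained it for $k=n-1$ when storage is plentiful. Their later paper [6] distinguishes intra-cluster from cross-cluster bandwidth, and also attains its bound in the bandwidth-limited regime. Prakash, Abdrashitov and Médard [7] study a different intruder, who reads whole clusters.

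The node-restricted eavesdropper is unusual in that she can be avoided completely. If each cluster devotes one node's worth of storage to a local parity, no repair message crosses a switch. Parities shared between clusters save storage, but using them leaks data. This paper asks when the saving exceeds the leakage. When storage is the bottleneck, the bound of [5] charges one node for each tap, which leaves room for a gain with only three clusters.

We show that far more clusters are needed. Let each of the $L$ clusters have $m\ge2$ nodes, let $k=n-1$, and let intra-cluster bandwidth be unconstrained. In the deterministic repair model of Section II, we prove the following.

- Under functional repair, cross-cluster traffic is useless if $L\le(2+\sqrt3)(m-1)\ell$ and useful if $L\ge(2+\sqrt3)(\sqrt m+1)^2\ell$.
- Under exact repair, the secrecy capacity is the value of an explicit linear program with two constraints. Cross-cluster traffic is useful exactly when $L(L-1)>(2m-1)\ell(2L-\ell-1)$. This threshold lies between $(4m-3)\ell$ and $(4m-2)\ell$.

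Since $2+\sqrt3<4$, there are systems in which only functional repair can profit from crossing a switch. Our functional-repair converse holds for every $k$. It also gives the exact storage-limited capacity of the $(n,k)=(100,85)$ example in [5].

Several tools are borrowed. Charging each helper for the data it leaks follows [3]. Our functional-repair code runs a regenerating code on combinations of the nodes of a cluster, as in [7], and maintains a rank invariant in the manner of Wu [8]. Our exact-repair codes are layered codes [9] aligned with the clusters. For unclustered systems, secure layered codes are due to Shao et al. [10] and were generalized in [11]. Lemma 3 adapts a recent inequality of Tian [12], which extends the linear-code results of [13], [14].

Section II fixes the model. Sections III and IV treat functional and exact repair, respectively, and Section V concludes.

## II. Backgrounds

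### A. Clustered Distributed Storage Systems

There are $L$ clusters of $m\ge2$ nodes. We take $n=mL$, $1\le k\le n-1$ and $1\le\ell\le L-1$. In the notation of [5], $m=n_I$ and $\ell=L_c$. The cluster of node $u$ is $c(u)$.

The source encodes a secret $S$ into the node contents, using private randomness. Nodes then fail one at a time. The finite sequence $h$ of failures so far is public and is called the *history*. At each failure, every surviving node sends a message to a newcomer, which takes the place of the failed node.

Repair is deterministic but need not be linear. A message is a function of the history and the sender's content. The newcomer's content is a function of the history and the messages it receives. Helpers keep their contents. After every history, any $k$ nodes must determine $S$.

A node stores $\alpha$ symbols. As in [15], a helper sends at most $\beta_I$ symbols within its cluster and at most $\beta_c$ symbols to another cluster. Alphabets are finite, and symbols may be split; that is, a code may choose the base of logarithms. **We assume $\beta_I\ge\alpha$ throughout.** The system is *storage-limited* if also $\beta_c\ge\alpha$. This includes the symmetric model of [5] with $\alpha\le\beta$.

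### B. Eavesdropper Model and Secrecy Capacity

Let $Z_c(h)$ be the list of all messages that enter or leave cluster $c$ during $h$. For every history $h$ and every set $J$ of $\ell$ clusters, $S$ must be independent of $Z_J(h)=(Z_c(h))_{c\in J}$.

The secrecy capacities $C_F$ and $C_E$ are the suprema of $H(S)$ under functional and exact repair. Clearly $C_E\le C_F$. The corresponding *overheads*, measured in nodes, are
$$\Delta_F=n-C_F/\alpha,\qquad \Delta_E=n-C_E/\alpha .$$
Theorem 1 of [5], evaluated at $\beta\ge\alpha$, reads
$$C_F\le\bigl(k-\min\{\ell,\lfloor k/m\rfloor\}\bigr)\alpha. \tag{1}$$

### C. Coset Coding and Local Repair

Our constructions use the following standard form of coset coding [16].

**Lemma 1.** *Suppose a linear storage and repair scheme over a finite field $\mathbb F$ holds a vector $X$. Suppose that after every history any $k$ nodes hold linear forms in $X$ of rank at least $\rho$. Suppose also that, for each $J$, the forms observed over all histories have rank at most $\mu\le\rho$. Then, over a large extension of $\mathbb F$, the scheme securely stores $\rho-\mu$ symbols.*

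*Proof.* Only finitely many subspaces are defined over $\mathbb F$. Over a large extension, a generic $\rho$-dimensional subspace $\mathcal V$ therefore meets the kernel of every data collector's forms trivially. Take $X$ uniform on $\mathcal V$, so that every collector recovers $X$. Let $S$ consist of $\rho-\mu$ generic linear forms on $\mathcal V$. These are linearly independent modulo the span of each eavesdropper's forms. Hence $S$ is uniform and independent of her observations. ∎

One parity check per cluster gives $\rho=k-\lfloor k/m\rfloor$ and $\mu=0$ at unit node size. Thus *local repair* achieves
$$C_0=(k-\lfloor k/m\rfloor)\alpha .$$
A code without cross-cluster traffic is secure against any number of taps, so by (1) no such code exceeds $C_0$. For $k=n-1$ we have $C_0=(m-1)L\alpha$, an overhead of $L$.

## III. Functional Repair Model

### A. Upper Bound on the Secrecy Capacity

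The proof of (1) uses only the traffic that enters tapped clusters. The next bound also uses the traffic that leaves them.

**Theorem 1** (Functional repair: upper bound). *For every $k$ and $\beta_c$,*
$$C_F\le\max\Bigl\{C_0,\ \alpha\max_{\ell\le r\le L-1}F(r)\Bigr\},\qquad F(r)=\Bigl(1-\frac{\ell}{r}\Bigr)\Bigl(m(L-\ell)-\frac{r-\ell+1}{2}\Bigr),$$
*where $r$ ranges over integers.*

*Proof.* **Step 1: saturating the taps.** Each $Z_c(h)$ is a function of the initial contents, which have finite range. So $\sum_cH(Z_c(h))$ takes finitely many values. Fix a history $h$ that maximizes it, write $Z_c=Z_c(h)$, and let $W_u$ be the content of node $u$ after $h$. By maximality, in every continuation of $h$, each message entering or leaving $c$ is a function of $Z_c$.

For $c\ne c(u)$, let $Y_{u,c}$ list every message that $u$ sends to cluster $c$, in any continuation of $h$, before $u$ next fails. Then $Y_{u,c}$ is a function of $W_u$, a function of $Z_c$, and a function of $Z_{c(u)}$. Write $Y_{u,I}=(Y_{u,c})_{c\in I}$, and write $Y_u$ when $I$ consists of all clusters other than $c(u)$.

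Let $f(j)$ be the average of $H(Y_{u,I})$ over all nodes $u$ and all $j$-sets $I\not\ni c(u)$. Then $f(0)=0$, $f$ is nondecreasing, and $f(L-1)\le\alpha$. By submodularity, $f$ is concave. Hence
$$f(j)=\sum_{r=1}^{L-1}w_r\frac{\min\{j,r\}}{r},\qquad w_r\ge0,\qquad \sum_rw_r=f(L-1)\le\alpha. \tag{2}$$

**Step 2: a random data collector.** Order the clusters uniformly at random as $c_1,\dots,c_L$, and order the nodes within each cluster uniformly at random. Let $v_i$ be the last node of $c_i$, and call all other nodes *ordinary*. Put $J=\{c_1,\dots,c_\ell\}$ and $\bar k=\lfloor k/m\rfloor$. The set $K$ of the first $k$ nodes consists of $v_1,\dots,v_{\bar k}$ and $k-\bar k$ ordinary nodes.

Let $v_1,\dots,v_{\bar k}$ fail in turn after $h$. By induction on the failures, the resulting contents of $K$ are determined by

- $W_u$, for ordinary $u\in K$;
- $Y_u$, for all ordinary $u$;
- $Y_{v_i,\{c_1,\dots,c_{i-1}\}}$, for $1\le i\le L$.

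These variables therefore determine $S$. Since $H(S)=H(S\mid Z_J)$,
$$H(S)\le\sum_{\text{ordinary }u\in K}H(W_u\mid Y_u)+\sum_{\text{ordinary }u}H(Y_u\mid Z_J)+\sum_iH(Y_{v_i,\{c_1,\dots,c_{i-1}\}}\mid Z_J).$$
In the last two sums, nodes of tapped clusters contribute zero. For every other node $u$, the variable $Y_{u,J}$ is a function of $Z_J$. Averaging over the orders gives
$$H(S)\le(k-\bar k)\bigl(\alpha-f(L-1)\bigr)+(m-1)(L-\ell)\bigl(f(L-1)-f(\ell)\bigr)+\sum_{j=\ell}^{L-1}\bigl(f(j)-f(\ell)\bigr).$$

**Step 3: evaluation.** Substitute (2) into the last two terms. The coefficient of $w_r$ is zero for $r\le\ell$. For $r>\ell$ it is
$$\frac{r-\ell}{r}\Bigl((m-1)(L-\ell)+L-\frac{r+\ell+1}{2}\Bigr)=F(r).$$
Thus $H(S)\le(k-\bar k)(\alpha-\sum_rw_r)+\sum_{r>\ell}w_rF(r)$, which proves the theorem. ∎

Consider the example $n=100$, $k=85$, $L=m=10$ of [5], with $\ell=1$. Bound (1) is $84\alpha$. Here $\max_rF(r)=F(9)=76$, while $C_0=77\alpha$. So the capacity is exactly $77\alpha$: in the storage-limited regime, one tapped switch costs as much as all ten.

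### B. A Coding Scheme with Fixed Helper Messages

If helpers used fresh linear combinations at every repair, a tap would eventually reveal their whole contents. In our scheme, each helper always applies the same linear form for a given destination cluster. All changes of content are confined to a small subspace, which we concede to the eavesdropper.

Fix integers $1\le r<s\le L$ and a *block* of $s$ clusters. Put
$$B=\sum_{j=0}^{s-1}\min\{j,r\}=rs-\frac{r(r+1)}2 .$$
Take a field with $|\mathbb F|>s!\,B$. Give each cluster $c$ of the block a vector $g_c\in\mathbb F^r$, with any $r$ of these vectors linearly independent.

Call a family of matrices $P_c\in\mathbb F^{r\times B}$ *good* if, for every ordering of the block, the rows $g_b^{T}P_a$ with $b$ preceding $a$ span $\mathbb F^B$.

**Lemma 2.** *A good family exists. Given a good family and a cluster $c$, let $E$ be the matrix with rows $g_c^TP_a$, $a\ne c$. There is a matrix $A\in\mathbb F^{r\times(s-1)}$ such that replacing $P_c$ by $AE$ leaves the family good.*

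*Proof.* In both claims it suffices to satisfy one ordering at a time. Each ordering then supplies a $B\times B$ minor that is a nonzero polynomial of degree at most $B$ in the free entries. The product of these $s!$ minors is nonzero at some point, because $|\mathbb F|>s!\,B$.

For existence, a cluster with $j$ predecessors contributes $\min\{j,r\}$ rows that can be prescribed freely. These numbers sum to $B$.

For the second claim, fix an ordering in which $c$ has $j$ predecessors. Let $\mathcal U$ be the span of the rows $g_b^TP_a$ with $a\ne c$ and $b$ preceding $a$. The replacement does not affect $\mathcal U$. Apply goodness to the ordering obtained by moving $c$ to the front. It shows that $\mathcal U$ and the rows $g_c^TP_a$, for $a$ preceding $c$, span $\mathbb F^B$.

If such an $a$ has at least $r$ predecessors, then $\mathcal U$ already contains the row space of $P_a$. So only the first $\min\{j,r\}$ clusters $a$ are needed. Their vectors $g_a$ are independent, so we can choose $A$ with $g_a^TAE=g_c^TP_a$ for all of them. The new rows of $c$ then supply the missing vectors. ∎

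**Theorem 2** (Functional repair: achievability). *Let $k=n-1$ and $\beta_c\ge\alpha$. For all integers $1\le r<s\le L$,*
$$\Delta_F\le\frac{L(r+1)}{2s}+\ell\Bigl[(m-1)\Bigl(1+\frac{s-1}{r}\Bigr)+s-\frac{r+1}{2}\Bigr]. \tag{3}$$

*Proof.* We first describe one block. Its data are a vector $z\in\mathbb F^B$ and offsets $o_u\in\mathbb F^r$, one per node, which sum to zero in each cluster. Their total dimension is $B+(m-1)sr$. Node $u$ stores $x_u\in\mathbb F^r$, and we maintain two properties:

1. $x_u-o_u$ is a known linear function of $z$.
2. The cluster sums are $\sum_{u\in c}x_u=P_cz$ for a good family $(P_c)$.

Initially, one node of each cluster $c$ stores $o_u+P_cz$, and the others store $o_u$.

When a node $v\in c$ fails, the other nodes of $c$ send their contents, and each node $u$ of the block outside $c$ sends $g_c^Tx_u$. Adding the latter messages cluster by cluster gives $Ez$. With $A$ from Lemma 2, the newcomer stores
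$$AEz-\sum_{u\in c,\,u\ne v}x_u=x_v+(AE-P_c)z .$$
Both properties are preserved. A collector who misses one node can simulate its repair. She then obtains $z$ from the cluster sums, and hence all offsets.

Over all histories, the traffic through the switch of $c$ is a linear function of $z$, the offsets inside $c$, and the symbols $g_c^To_u$ for $u\notin c$. Its rank is at most $B+(m-1)r+(m-1)(s-1)$.

Now place an independent block on every $s$-set of clusters. Each cluster lies in $\binom{L-1}{s-1}$ blocks, so $\alpha=r\binom{L-1}{s-1}$, and there are $L\alpha/(rs)$ blocks in all. No helper sends more than $\alpha$ symbols. Lemma 1 applies with
$$\rho=\alpha\Bigl(n-\frac{L(r+1)}{2s}\Bigr),\qquad \mu=\frac{\ell\alpha}{r}\bigl(B+(m-1)(r+s-1)\bigr),$$
and gives (3). If $\mu>\rho$, then (3) is trivial. ∎

**Corollary 1** (Functional repair: overhead and threshold). *Let $k=n-1$. In the storage-limited regime,*
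$$\min\bigl\{L,\ (m-1)\ell+\sqrt{2m\ell(L-\ell)}\bigr\}\le\Delta_F\le\min\bigl\{L,\ (m-1)\ell+(\sqrt m+1)\sqrt{2\ell L}\bigr\}. \tag{4}$$
*The ratio of these bounds is at most $(1+m^{-1/2})\sqrt{1+1/(2m)}$. Moreover, for every $\beta_c>0$:*

- *$C_F=C_0$ if $L\le(2+\sqrt3)(m-1)\ell$ or $L\le(2m+1)\ell$;*
- *$C_F>C_0$ if $L\ge(2+\sqrt3)(\sqrt m+1)^2\ell$.*

*Proof.* The lower bound in (4) follows from Theorem 1 and
$$n-F(r)=(m-1)\ell+\frac{r+1}{2}+\frac{m\ell(L-\ell)+\binom\ell2}{r}\ge(m-1)\ell+\sqrt{2m\ell(L-\ell)} .$$
Solving a quadratic in $\sqrt{L-\ell}$ shows that the right side is at least $L$ whenever $L/\ell\le2m-1+\sqrt{3m^2-4m}$. For $m\ge2$, this number is at least $(2+\sqrt3)(m-1)$ and at least $2m+1$. This proves the first item.

For the upper bound, local repair suffices when $L<2m\ell$. Otherwise put
$$\theta=\sqrt{L/(2m\ell)}\ge1,\qquad r=\lceil\sqrt m\,\rceil,\qquad s=\lceil(r+1)\theta\rceil .$$
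Then $r<s\le L$, since $(r+1)\theta\le2m\ell\theta^2=L$. Using $s-\frac{r+1}2\le s-1\le(r+1)\theta\le s$ in (3) gives
$$\Delta_F\le m\ell\theta+(m-1)\ell+\ell\theta\Bigl(m+r+\frac{m-1}{r}\Bigr).$$
As $(r-\sqrt m)^2\le1$, we have $r+(m-1)/r\le2\sqrt m$. This proves (4).

If $L\le(2m+1)\ell$, both sides of (4) equal $L$. Otherwise $L/(L-\ell)\le1+1/(2m)$, which gives the stated ratio.

Finally, put $M=(\sqrt m+1)^2\ell$. If $L\ge(2+\sqrt3)M$, then $L\ge M+\sqrt{2ML}$, so (4) gives $\Delta_F<L$. For small $\beta_c>0$, use this code on a small fraction of the storage and local repair on the rest. ∎

## IV. Exact Repair Model

In this section $k=n-1$.

### A. An Entropy Inequality

Tian [12] proved the next inequality with the sum of the individual message entropies in its last term. Leakage is measured by joint entropies, so we need a slightly stronger form. The proof is his, applied to a different quantity $D$.

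**Lemma 3.** *Let $V=(V_1,\dots,V_N)$ be finite random variables. Suppose that $M_{ab}$ is a function of $V_a$ for $a\ne b$, and that $V_b$ is a function of $U_b=(M_{ab})_{a\ne b}$. Then for every integer $r\ge1$,*
$$r(r+1)H(V)\le r(r-1)\sum_aH(V_a)+\sum_bH(U_b).$$

*Proof.* Split $U_b$ into $U_b^-=(M_{ab})_{a<b}$ and $U_b^+=(M_{ab})_{a>b}$. In this proof, put
$$A=\sum_aH(V_a),\qquad B=H(V),\qquad D=\sum_bH(U_b^-\mid U_b^+).$$
We have
$$H(U_b^-\mid U_b^+)\ge H(U_b^-\mid V_{>b})=H(V_b\mid V_{>b})+H(U_b^-\mid V_{\ge b}).$$
Expanding the last term in decreasing order of $a$ and summing over $b$ gives
$$D\ge B+\sum_{a<b}H(M_{ab}\mid V_{>a}). \tag{5}$$

We claim that $D+\binom r2A\ge\binom{r+1}2B$ for every such system. The case $r=1$ follows from (5).

For the induction step, draw $R_1,\dots,R_N$ independently given $V$, where $R_a$ follows the conditional law of $V_{>a}$ given $V_a$. Let primes denote conditioning on $R=(R_1,\dots,R_N)$. The pair $(V_a,R_a)$ has the law of $(V_a,V_{>a})$. Hence
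$$A'\le\sum_aH(V_a\mid V_{>a})=B,\qquad D'\le\sum_{a<b}H(M_{ab}\mid V_{>a})\le D-B .$$
Also $B-B'=I(V;R)\le\sum_aI(V_a;R_a)=A-B$. The hypotheses of the lemma hold given each value of $R$, so the claim for $r$ yields
$$D-B+\tbinom r2B\ge\tbinom{r+1}2(2B-A).$$
This rearranges to the claim for $r+1$.

Add the claim to its counterpart for the reversed order, and use $H(U_b^-\mid U_b^+)+H(U_b^+\mid U_b^-)\le H(U_b)$. ∎

### B. The Secrecy Capacity

Define
$$\psi(1)=(m-1)L,\qquad \psi(t)=L\Bigl(m-\frac1t\Bigr)\binom{L-\ell}{t}\Big/\binom Lt\quad(2\le t\le L).$$

**Theorem 3** (Exact repair: secrecy capacity). *For $k=n-1$, $\beta_I\ge\alpha$ and every $\beta_c\ge0$,*
$$C_E=\max\Bigl\{\sum_{t=1}^Lw_t\psi(t)\ :\ w_t\ge0,\ \ \sum_tw_t=\alpha,\ \ \sum_t(t-1)w_t\le(L-1)\beta_c\Bigr\}. \tag{6}$$
*In particular, $C_E=\alpha\max_t\psi(t)$ in the storage-limited regime.*

*Proof.* **Achievability.** For $t\ge2$, place a single-parity-check code of length $mt$ on the nodes of every $t$-set of clusters. Each node stores $\binom{L-1}{t-1}$ symbols, and a helper in another cluster sends a fraction $(t-1)/(L-1)$ of its content. A $t$-set that avoids $J$ leaks nothing. Lemma 1 gives $(mt-1)\binom{L-\ell}t$ secret symbols, which is $\psi(t)$ per unit of storage. For $t=1$, use local repair. Giving storage $w_t$ to the $t$-th code achieves (6).

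**Converse.** If $L\le(2m+1)\ell$, then $C_E\le\alpha\psi(1)$ by Corollary 1, and we are done. Assume $L>(2m+1)\ell$.

**Step 1: restricting to a transversal.** Let every node fail once, and consider the messages of this history. Contents never change, so these messages are functions of one fixed set of contents $W_u$.

Partition the nodes into $m$ transversals, each containing one node of every cluster. For a transversal $T$, let $W_T$ be its contents and $Q$ the contents of all other nodes. Let $M_{ab}$ be the message from its node in cluster $a$ to its node in cluster $b$. Put
$$O_a=(M_{ab})_{b\ne a},\qquad U_b=(M_{ab})_{a\ne b}.$$
The pair $(Q,U_b)$ determines the content of the node of $T$ in cluster $b$, and hence $O_b$.

Choose $T$ and an ordering $c_1,\dots,c_L$ of the clusters independently and uniformly at random. Write $\bar H$ for entropy averaged over these choices. For $0\le j\le\ell$, put
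$$G_j=(Q,U_{c_1},\dots,U_{c_j}),\qquad B_j=\bar H(W_T\mid G_j),\qquad \xi_j=\bar H(O_{c_L}\mid Q,M_{c_Lc_1},\dots,M_{c_Lc_j}).$$
Write $\xi=\xi_0$, and note that $\xi\le\alpha$. With $J=\{c_1,\dots,c_\ell\}$, secrecy gives
$$H(S)\le\sum_{u\notin T}H(W_u\mid Z_J)+H(W_T\mid G_\ell).$$

For each $u$, consider the messages that it sends within its own transversal. The eavesdropper sees all of them if $c(u)\in J$, and those addressed to $J$ otherwise. Since conditioning reduces entropy, the observed messages have average entropy at least $\xi$ in the first case and at least $\xi-\xi_\ell$ in the second. They are functions of $W_u$. Therefore
$$H(S)\le\psi(1)(\alpha-\xi)+(m-1)(L-\ell)\xi_\ell+B_\ell. \tag{7}$$

**Step 2: passing to polynomials.** Define
$$q_j(t)=\prod_{i=0}^{j-1}\Bigl(1-\frac t{L-i}\Bigr).$$
At integers $0\le t\le L$, this equals $\binom{L-j}t/\binom Lt$. The polynomials $t$ and $(t-1)q_j$, $0\le j\le\ell$, form a basis of the real polynomials of degree at most $\ell+1$. Define a linear functional $\Lambda$ on this space by
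$$\Lambda(t)=L\xi,\qquad \Lambda\bigl((t-1)q_j\bigr)=B_j .$$
Let $0\le j<\ell$. Since $tq_j=(L-j)(q_j-q_{j+1})$,
$$\Lambda\bigl(t(t-1)q_j\bigr)=(L-j)(B_j-B_{j+1})=(L-j)\,\bar H(U_{c_{j+1}}\mid G_j). \tag{8}$$
The variable $G_j$ determines $O_{c_1},\dots,O_{c_j}$. By subadditivity and symmetry,
$$\frac{B_j-B_{j+1}}{L-j-1}\le\bar H(M_{c_Lc_{j+1}}\mid G_j)\le\xi_j-\xi_{j+1}.$$
Combine this with (8) and the identity
$$\frac{tq_j}{L-j}-\frac{tq_{j+1}}{L-j-1}=\frac{t(t-1)q_j}{(L-j)(L-j-1)} .$$
Induction on $j$ gives
$$(L-j)\xi_j\le\Lambda(tq_j)\qquad(0\le j\le\ell). \tag{9}$$
With $\phi(t)=(mt-1)q_\ell(t)$, inequality (7) now implies
$$H(S)\le\psi(1)(\alpha-\xi)+\Lambda(\phi). \tag{10}$$

For $j<\ell$, condition on a value of $G_j$. The variables $O_{c_{j+1}},\dots,O_{c_L}$, with the messages among these clusters, satisfy the hypotheses of Lemma 3. They are functions of $W_T$ and jointly determine it, so their joint entropy averages to $B_j$. By (9), the sum of their individual entropies averages to at most $\Lambda(tq_j)$. The last term of Lemma 3 averages to (8). Since
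$$t(t-1)+r(r-1)t-r(r+1)(t-1)=(t-r)(t-r-1),$$
we obtain, for every integer $r\ge1$,
$$\Lambda\bigl((t-r)(t-r-1)q_j\bigr)\ge0\qquad(0\le j<\ell). \tag{11}$$

**Step 3: replacing $\phi$ by a chord.** Put $\kappa(t)=\phi(t)/t$. Then $L\kappa(t)\le\psi(t)$ at integers $1\le t\le L$, with equality for $t\ge2$. For integers $2\le t\le L-\ell$,
$$\frac{\kappa(t)}{\kappa(t-1)}=\Bigl(1-\frac{\ell}{L-t+1}\Bigr)\Big/\Bigl(1-\frac1{(mt-1)(t-1)}\Bigr).$$
Let $\tau$ be the largest integer with $L-\tau+1>\ell(m\tau-1)(\tau-1)$. Our assumption on $L$ gives $\tau\ge2$. Hence $L-\tau\ge\ell(\tau+1)$, so $\tau+1\le L-\ell$ and
$$0<\kappa(1)<\dots<\kappa(\tau),\qquad \kappa(\tau+1)\le\kappa(\tau).$$
Moreover, for integers $1\le r\le\tau$,
$$\frac{\phi(r+1)}{\phi(r)}\ge\frac{r+1}{r}\Bigl(1-\frac\ell{L-r}\Bigr)\ge1 .$$

Fix such an $r$. For $0\le j\le\ell$, let $\lambda_j$ be the affine function that agrees with $\phi/q_j$ at $r$ and $r+1$. Its slope $\sigma_j$ is nonnegative, because $q_j(r)\ge q_j(r+1)>0$. Comparing roots and leading coefficients gives
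$$\lambda_j(t)-\Bigl(1-\frac t{L-j}\Bigr)\lambda_{j+1}(t)=\frac{\sigma_{j+1}}{L-j}(t-r)(t-r-1).$$
Multiply by $q_j$, apply (11), and sum over $j<\ell$. Since $\lambda_\ell q_\ell=\phi$, we get
$$\Lambda(\phi)\le\Lambda(\chi_r), \tag{12}$$
where $\chi_r=\lambda_0$ is the chord of $\phi$ through $r$ and $r+1$. Its constant term is $-r(r+1)\delta_r$, where $\delta_r=\kappa(r+1)-\kappa(r)$.

**Step 4: constructing feasible weights.** If $\xi=0$, then every $B_j$ vanishes, so $\Lambda=0$ and (10) finishes the proof. Otherwise put $y=\Lambda(t^2)/\Lambda(t)$. By (8) with $j=0$,
$$0\le\xi(y-1)\le(L-1)\beta_c. \tag{13}$$

*Case 1: $y\ge\tau$.* The chords $\chi_{\tau-1}$ and $\chi_\tau$ both equal $\phi(\tau)$ at $\tau$. Their constant terms are negative and nonnegative, respectively. So some convex combination of them is $\kappa(\tau)t$, and (12) gives $\Lambda(\phi)\le\xi\psi(\tau)$. Put weight $\alpha-\xi$ on $1$ and weight $\xi$ on $\tau$.

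*Case 2: $y<\tau$.* Let $r=\lfloor y\rfloor$, so that $\delta_r>0$. The identity
$$\chi_r(t)+\delta_r(t-r)(t-r-1)=t\bigl(\kappa(r)+\delta_r(t-r)\bigr)$$
holds because both sides agree at $0$, $r$ and $r+1$. By (11) and (12),
$$\Lambda(\phi)\le\xi\bigl((r+1-y)\psi(r)+(y-r)\psi(r+1)\bigr).$$
Put weights $\alpha-\xi$, $\xi(r+1-y)$ and $\xi(y-r)$ on $1$, $r$ and $r+1$, adding the first two if $r=1$.

In both cases the weights are feasible by (13), and (10) gives $H(S)\le\sum_tw_t\psi(t)$. ∎

**Corollary 2** (Exact repair: threshold). *Let $k=n-1$ and $\beta_c>0$. Then $C_E>C_0$ if and only if*
$$L(L-1)>(2m-1)\,\ell\,(2L-\ell-1). \tag{14}$$
*This holds for $L>(4m-2)\ell$ and fails for $L\le(4m-3)\ell$. For $\ell=1$, it is equivalent to $L>4m-2$.*

*Proof.* Condition (14) says that $\psi(2)>\psi(1)$, which suffices by (6). If it fails, then $q_\ell(2)\le(1+\frac1{2(m-1)})^{-1}$. For $2\le t\le L-\ell$, the factors of $q_\ell(t)=\prod_{i=0}^{t-1}(1-\frac{\ell}{L-i})$ decrease, so $q_\ell(t)\le q_\ell(2)^{t/2}$. Bernoulli's inequality and $1-1/t\le t/4$ give
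$$\frac{\psi(t)}{\psi(1)}\le\Bigl(1+\frac{1-1/t}{m-1}\Bigr)\Big/\Bigl(1+\frac{t}{4(m-1)}\Bigr)\le1 .$$
For larger $t$ we have $\psi(t)=0$. Hence $C_E=C_0$.

For the remaining claims, rewrite (14) as
$$(L-1)\bigl((4m-2)\ell-L\bigr)<(2m-1)\ell(\ell-1).$$
The left side is negative exactly when $L>(4m-2)\ell$, and the right side vanishes for $\ell=1$. The left side is concave in $L$, and it is at least the right side at both $L=\ell+1$ and $L=(4m-3)\ell$. ∎

### C. Discussions on the Two Repair Models

For one tap in the storage-limited regime, Theorem 3 gives
$$\Delta_E=\min\Bigl\{L,\ \min_{2\le t\le L}\Bigl(\frac Lt+mt-1\Bigr)\Bigr\}.$$
The table shows the storage-limited overheads for $m=10$, $L=100$, $\ell=1$ and $k=n-1$.

| Bound or scheme | Overhead in nodes |
|---|---|
| Cut-set bound (1) | at least $2$ |
| Functional repair, Theorem 1 | at least $54$ |
| Functional repair, Theorem 2 with $(r,s)=(3,7)$ | at most $60\frac47$ |
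| Exact repair, Theorem 3 | exactly $62\frac13$ |
| Local repair | $100$ |

The two thresholds separate at moderate cluster sizes. For $m=40$, $L=158$ and $\ell=1$, no exact-repair code beats local repair. Theorem 2 with $(r,s)=(3,5)$ nevertheless gives $\Delta_F\le157.2<L$.

The thresholds depend on helpers sending separate messages, as they do in [5]. Suppose instead that a cluster could add its symbols before they reach the switch, as in [7]. The code with $t=2$ would then leak only one symbol for each pair of clusters meeting $J$. With $\alpha=L-1$, it would store $C_0+\binom{L-\ell}2$ secret symbols, and so would beat local repair as soon as $L\ge\ell+2$.

## V. Conclusion

For $k=n-1$, deterministic repair and unconstrained intra-cluster bandwidth, we have found when repair across tapped switches increases the secrecy capacity. Exact repair needs about $4m\ell$ clusters, and its capacity is given by (6). For large $m$, functional repair needs about $(2+\sqrt3)m\ell$ clusters.

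Above its threshold, the storage-limited overhead of functional repair is determined here only within a factor $1+O(m^{-1/2})$. Its exact value remains open. So do the thresholds for smaller $k$, for $\beta_I<\alpha$, and for nodes that draw private randomness during repair.
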